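# A Short Proof That Ensembles Diversify Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2024a) explain the out-of-distribution (OOD) gains of ensembles through Gaussian formulas for the accuracy of an individual model, an output space ensemble and a weight space ensemble. They treat the three models separately. Each calculation enumerates the outcomes of the distribution shift, resolves ties, and ends with a normal approximation whose error is not estimated.

We derive all three formulas from one short argument. Each model is described by a single matrix, whose diagonal gives the weights of a vote among the features and whose Frobenius norm gives the noise. Replacing the votes by Gaussians one at a time then yields the formulas, using Taylor's theorem and no limit theorem. The argument covers any number of classes, any overlap between the models and any strength of shift. It also bounds the approximation error.

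## 1 Introduction

Two classifiers can be combined by averaging their outputs, which gives the output space ensemble (OSE), or their parameters, which gives the weight space ensemble (WSE). Both can improve accuracy under distribution shift (Wortsman et al., 2022). Lin et al. (2024a) attribute this to the larger set of spurious features that an ensemble uses. Their main theorem, Proposition 2 together with its WSE counterpart Proposition 3, expresses each OOD accuracy through one increasing function $F_p$. Appendix A reviews related work.

**The statement to be proved.** The original propositions are written as equalities up to small terms in a noise parameter $\epsilon$. Read literally they are false, since with few features the gap can exceed $0.11$ however small the noise is (Appendix B.1). The original proof shows what is meant: the formulas are normal approximations for large numbers of features, with the two classifiers on a common scale. We prove this statement with an error bound valid at every size. Only the number of spurious features has to be large for the bound to be small.

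**A shorter route.** The original proof first conditions on how many features point to each class. This produces a discrete problem with multinomial sums and ties, all of which disappear again in the final approximation. We never pass to these counts. The margins are already a sum of independent vectors, one for each feature, so we only need the mean and covariance of a single vote.

Our contributions are as follows.

- One identity reduces the individual models, the OSE and the WSE to the same weighted vote.
- One self-contained estimate gives the accuracy of any such vote. The formulas of Lin et al. follow by adding up the weights and their squares.
- The error bound is uniform in the strength of the shift, the number of invariant features and the overlaps.

## 2 Understanding Ensembles via Weighted Votes

**One matrix for each model.** Every feature $x_i$ has a template matrix $\mu_i$ with one column per class. A model with a $0/1$ mask $\Phi$ adds up the selected features and compares the result with the sum of their templates. Its logits are
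$$\Big(\sum_i\Phi_i\mu_i\Big)^{\!\top}\Big(\sum_j\Phi_jx_j\Big)=\sum_{i,j}(\Phi\Phi^\top)_{ij}\,\mu_i^\top x_j .$$
To form the OSE we add the matrices $\Phi\Phi^\top$. To form the WSE we add the masks first. For the masks $(1,1,0)$ and $(0,1,1)$ this gives
$$\text{OSE: }\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix},\qquad \text{WSE: }\begin{pmatrix}1&2&1\\2&4&2\\1&2&1\end{pmatrix}.$$

**Only the diagonal votes.** Different templates are orthogonal, so the terms with $i\ne j$ are pure noise. The term $\mu_i^\top x_i$ is a noisy vote for one class. A shared feature thus has weight $2$ in the OSE and weight $4$ in the WSE, as Lin et al. observed.

## 3 Analysis on the OOD Accuracy of Ensembles

### 3.1 Theoretical Settings

We use the setting of Lin et al. (2024a), with its independence conventions spelled out.

**Notation.** There are $K\ge2$ classes, represented by the unit vectors $e_1,\dots,e_K$. The finite disjoint sets $\mathcal V$ and $\mathcal S$ index the invariant and spurious features. We write $u(k)$ for the $k$th entry of a vector or the $k$th column of a matrix, $\max u$ for the largest entry of a vector, and $\mathbf 1$ for the all-ones vector. The standard normal distribution function is $F_{\mathcal N}$. The letter $C$ denotes constants that depend only on $K$.

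**Definition 1 (Data generation).** Fix $\sigma>0$, $p\in[0,1]$ and matrices $\mu_i\in\mathbb R^{d\times K}$. The label $y$ is uniform on $\{e_1,\dots,e_K\}$, and
$$x_i=\mu_iQ_iy+\sigma z_i,\qquad z_i\sim\mathcal N(0,I_d),\qquad i\in\mathcal V\cup\mathcal S.$$
In distribution (ID), every $Q_i$ is $I_K$. In OOD, $Q_i=I_K$ for $i\in\mathcal V$, while for $j\in\mathcal S$ the column $Q_j(k)$ stays at $e_k$ with probability $1-p$ and is otherwise redrawn uniformly from $\{e_1,\dots,e_K\}$. The label, the $Q_i$ and the $z_i$ are mutually independent.

**Definition 2 (Individual models).** A nonzero mask $\Phi\in\{0,1\}^{\mathcal V\cup\mathcal S}$ defines the model
$$f(x)=w^\top x\Phi,\qquad x\Phi=\sum_i\Phi_ix_i,\qquad w=\sum_i\Phi_i\mu_i .$$
We consider two such models. The model $\bar f=(\bar w,\bar\Phi)$ selects $\bar n_v$ invariant and $\bar n_s$ spurious features, and $\tilde f=(\tilde w,\tilde\Phi)$ selects $\tilde n_v$ and $\tilde n_s$. They share $n_{vo}$ invariant and $n_{so}$ spurious features.

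**Remark.** Lin et al. define the classifier by minimizing the population ID cross-entropy, and then rescale it. Lemma 1 shows that every minimizer is a positive multiple of $w$, up to a shift that affects no prediction. The scale in Definition 2 is the one used in their Section 3.2 and in their ensemble calculations. Other scales are discussed in Appendix B.2.

**Definition 3 (Ensembles).**
$$f_{\rm ose}(x)=\tfrac12\big(\bar f(x)+\tilde f(x)\big),\qquad f_{\rm wse}(x)=\tfrac14(\bar w+\tilde w)^\top x(\bar\Phi+\tilde\Phi).$$

The accuracy $\mathcal A_{\rm ood}(f)$ is the probability, over the $Q_i$ and the OOD sample, that the true class has the largest logit.

**Assumption 1 (Small noise).** Each individual model selects at most $N$ features, and $F_{\mathcal N}\big(1/(\sigma N)\big)^K\ge1-\epsilon$ for a small $\epsilon$. Any $\epsilon\le1/2$ suffices here.

**Assumption 2 (Orthogonal features).** We have $\mu_i^\top\mu_i=I_K$, and $\mu_i^\top\mu_j=0$ for $i\ne j$.

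Finally, let $\eta\sim\mathcal N(0,M)$ in $\mathbb R^{K-1}$, and define
$$M=\Big(p(1-p)+\frac pK\Big)\mathbf 1\mathbf 1^\top+\frac pK I_{K-1},\qquad F_p(t)=\mathbb P(\max\eta<t).$$
Since $\eta$ and $-\eta$ have the same law, this is the function $F_p$ of Lin et al.

### 3.2 Theoretical Results

For a square matrix $B$ indexed by the features, let $f_B(x)=\sum_{i,j}B_{ij}\,\mu_i^\top x_j$.

**Proposition 1 (Accuracy of a weighted vote).** *Suppose Assumption 2 holds. Let the weights $a_i=B_{ii}$ be nonnegative and not all zero on $\mathcal S$. Put*
$$m=\sum_{i\in\mathcal V}a_i+(1-p)\sum_{j\in\mathcal S}a_j,\qquad s=\Big(\sum_{j\in\mathcal S}a_j^2\Big)^{1/2},\qquad \delta=\frac{\max\{\sigma\|B\|_F,\ \max_{j\in\mathcal S}a_j\}}{s}.$$
*Then $\big|\mathcal A_{\rm ood}(f_B)-F_p(m/s)\big|\le C\delta^{1/4}$.*

**Intuition of the proof** (full proof in Appendix C.1). On average, the true class leads every rival by $m$. The votes make these leads fluctuate with covariance $s^2M$. Replacing the $j$th vote by a Gaussian with the same mean and covariance changes the expectation of a smooth test function only at order $(a_j/s)^3$, and these terms sum to at most $\delta$. Once every vote is Gaussian and the noise is removed, the accuracy is exactly $F_p(m/s)$.

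### 3.3 The Formulas for Output and Weight Space Ensembles

**Proposition 2 (Propositions 2 and 3 of Lin et al., with an error bound).** *Suppose Assumptions 1 and 2 hold. Let $f$ be one of the four models below, and let $n\ge1$ be the number of distinct spurious features it uses. Then*
$$\big|\mathcal A_{\rm ood}(f)-F_p(t_f)\big|\le Cn^{-1/8},$$
*where*
$$t_{\bar f}=\frac{(1-p)\bar n_s+\bar n_v}{\sqrt{\bar n_s}},\qquad t_{\tilde f}=\frac{(1-p)\tilde n_s+\tilde n_v}{\sqrt{\tilde n_s}},$$
$$t_{f_{\rm ose}}=\frac{(1-p)(\bar n_s+\tilde n_s)+\bar n_v+\tilde n_v}{\sqrt{\bar n_s+\tilde n_s+2n_{so}}},$$
$$t_{f_{\rm wse}}=\frac{(1-p)(\bar n_s+\tilde n_s+2n_{so})+\bar n_v+\tilde n_v+2n_{vo}}{\sqrt{\bar n_s+\tilde n_s+14n_{so}}}.$$

The proof is in Appendix C.2. It matters that $C$ does not depend on $p$. For fixed $p<1$, both the accuracy and its approximation tend to $1$ as $n$ grows. Our bound also covers the regime where $1-p$ has order $n^{-1/2}$, in which the four models can have different limiting accuracies.

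## Appendix A. Related Works

### A.1 A review of existing arguments

**Feature diversification.** The closest work is Lin et al. (2024a). The model, the formulas, the matrix $M$, the form of the classifier, the weights $2$ and $4$, and the idea of a normal approximation are all theirs. Lin et al. (2024b) apply the framework to model averaging after alignment. SDD (2025) extends it to a general interpolation coefficient, reusing the original feature counts and accuracy lemma. We know of no earlier proof of the formulas that is simpler than the original one.

**Voting and normal approximation.** The accuracy of plurality voting is a classical subject; see List and Goodin (2001), and Neeman (2011) for weighted votes. The replacement argument in Appendix C.1 is due to Lindeberg (1922). Its use with a smooth step function, and the resulting exponent $1/4$, are standard (O'Donnell, 2014, Section 11.5). We write it out in full.

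### A.2 On the difference from the original proof

The original proof occupies Appendix F.2 of Lin et al. (2024a) and relies on their Lemmas 2–5.

| Task | Original proof | This proof |
|---|---|---|
| Three kinds of model | Three calculations | Three choices of $B$ |
| Classifier | Likelihood equations | Bayes' rule |
| Shift | Joint multinomial law of up to $3K$ counts | Two moments of one vote |
| Noise | Gram–Schmidt lemma and two conditional accuracy lemmas | One term, $\sigma\lVert B\rVert_F\,g$ |
| Ties | One case for each multiplicity | Probability zero |
| Normal approximation | Invoked three times, with no error bound | Proved once, with an error bound |

## Appendix B. Discussions of the Theoretical Results

The proofs in Appendix C use nothing from this appendix.

### B.1 Models with few features

**An approximation error is unavoidable.** Take $K=3$, $p=0.9$ and $\bar n_v=\bar n_s=1$. With probability $0.6$, the spurious feature votes for a wrong class, which then beats the true class with probability $1/2$. Hence $\mathcal A_{\rm ood}(\bar f)\le0.7$ for every $\sigma$. A union bound, however, gives
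$$F_p(t_{\bar f})\ge1-2F_{\mathcal N}\big(-1.1/\sqrt{0.69}\big)>0.81 .$$
So the error cannot be bounded by a quantity that vanishes with $\epsilon$.

**The discrete formula.** As an intermediate step, Lin et al. compare the accuracy with the probability $G$ that the true class wins the noiseless vote, with ties broken uniformly. We do not need this comparison, but it follows quickly from identity (1) below.

Let $q=F_{\mathcal N}\big(-1/(\sqrt2\,\sigma\|B\|_F)\big)$, the probability that one given noise coordinate exceeds another by at least $1$. Fix the votes, whose totals are integers for the four models, and let $L$ be the set of leading classes. A class outside $L$ wins with probability at most $q$. A class in $L$ beats the rest of $L$ with probability $1/|L|$, and loses to each class outside $L$ with probability at most $q$. Thus $|\mathcal A_{\rm ood}-G|\le(K-1)q$. Since $\|B\|_F\le4N$, this tends to $0$ with $\epsilon$, uniformly in the feature counts.

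### B.2 The scale of the classifiers

Rescaling the classifiers by positive factors only changes $B$, so Proposition 1 also covers the unscaled risk minimizers. By Lemma 1, these give the same predictions as Definitions 2 and 3 when the two masks have equal size.

For unequal sizes the scale matters. Take $p=1$ and disjoint masks with $(\bar n_v,\bar n_s)=(r,r^2)$ and $(\tilde n_v,\tilde n_s)=(0,3r^2)$. Then $t_{f_{\rm ose}}=1/2$. With the unscaled minimizers, the ratio of the two models' weights tends to $3$ as $r\to\infty$, so $m/s\to\sqrt3/2$. The original ensemble formulas therefore require the common scale of Definition 2.

### B.3 A faster rate

At the price of a citation, the rate $n^{-1/8}$ improves to $n^{-1/2}$. Theorem 1.1 of Raič (2019) concerns independent centered vectors $X_j\in\mathbb R^r$ whose covariances sum to $I_r$. It states that the law of $\sum_jX_j$ and $\mathcal N(0,I_r)$ differ on every measurable convex set by at most $(42r^{1/4}+16)\sum_j\mathbb E\|X_j\|^3$.

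Use the notation of Appendix C.1, and assume $\delta\le1$.

- If $p\ge1/2$, then $M\succeq I/(2K)$. Conditionally on $g$, apply the theorem to $X_j=c_jM^{-1/2}\xi_j$. This replaces $\sum_jc_j\xi_j$ by $\eta$ at cost $C\delta$. Removing the noise then costs at most $\sum_k\mathbb P\big(|\eta(k)-t|\le\delta|(Dg)(k)|\big)\le C\delta$.
- If $p<1/2$, then $t\ge\frac12\sum_jc_j\ge1/(2\delta)$. The entries of $W$ and $\eta$ are centered with variance at most $3$. By Chebyshev's inequality, both the accuracy and $F_p(t)$ are within $C\delta^2$ of $1$.

So Proposition 1 holds with error $C\delta$, and Proposition 2 with error $Cn^{-1/2}$.

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Put $t=m/s$, $\tau=\delta^{1/4}$, and $c_j=a_j/s$ for $j\in\mathcal S$. Then $\sum_jc_j^2=1$ and $0\le c_j\le\delta$. Also $t\ge(1-p)\sum_jc_j\ge1-p$. We may assume $\tau\le1/4$, since otherwise the claim holds with $C=4$.

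**(a) The margins are an independent sum.** By Assumption 2, the vectors $\mu_i^\top z_j$, over all pairs $(i,j)$, are independent standard Gaussians in $\mathbb R^K$. Hence
$$f_B(x)=\sum_ia_i\,Q_iy+\sigma\|B\|_F\,g,\tag{1}$$
where $g\sim\mathcal N(0,I_K)$ is independent of $y$ and the $Q_i$. Ties have probability zero. The classes play symmetric roles in (1), so we take $y=e_K$. Writing $Du=(u(k)-u(K))_{k<K}$, the prediction is correct exactly when $\max Df_B(x)<0$.

An invariant feature votes for $e_K$, and $De_K=-\mathbf 1$. A spurious vote $v_j=Q_je_K$ equals $e_K$ with probability $1-p+p/K$, and each other $e_k$ with probability $p/K$. Therefore
$$\mathbb E\,Dv_j=-(1-p)\mathbf 1,\qquad \mathbb E\,(Dv_j)(Dv_j)^\top=\Big(1-p+\frac pK\Big)\mathbf 1\mathbf 1^\top+\frac pKI .$$
So the vectors $\xi_j=Dv_j+(1-p)\mathbf 1$ are independent and centered, with covariance $M$ and entries in $[-2,2]$. Applying $D/s$ to (1) gives
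$$\mathcal A_{\rm ood}(f_B)=\mathbb P(\max W<t),\qquad W=\sum_{j\in\mathcal S}c_j\xi_j+\frac{\sigma\|B\|_F}{s}\,Dg .$$

**(b) Replace the votes by Gaussians.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r\in\mathbb R$, let $h(u)=\prod_{k<K}\psi\big((u(k)-r)/\tau\big)$. Then
$$\mathbb I(\max u<r)\le h(u)\le\mathbb I(\max u<r+\tau),\tag{2}$$
and the partial derivatives of $h$ of order $\ell\le3$ are bounded by $C\tau^{-\ell}$.

Deleting the noise term of $W$ changes $\mathbb Eh(W)$ by at most $C\delta/\tau$. Next, replace the $\xi_j$ one at a time by independent copies $\eta_j$ of $\eta$. At step $j$, let $U$ be the sum of the other terms, which is independent of $\xi_j$ and $\eta_j$. Expand $h$ to second order at $U$. The two Taylor polynomials have equal expectations, because $\xi_j$ and $\eta_j$ have the same mean and covariance. Only the remainders are left, so
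$$\big|\mathbb Eh(U+c_j\xi_j)-\mathbb Eh(U+c_j\eta_j)\big|\le C\tau^{-3}c_j^3\,\mathbb E\big(\|\xi_j\|^3+\|\eta_j\|^3\big)\le C\tau^{-3}c_j^3 .$$
Now $\sum_jc_j^3\le\delta=\tau^4$, and $\sum_jc_j\eta_j$ has the law of $\eta$. Hence $|\mathbb Eh(W)-\mathbb Eh(\eta)|\le C\tau$. Using (2) with $r=t-\tau$ and with $r=t$, we obtain
$$F_p(t-\tau)-C\tau\le\mathcal A_{\rm ood}(f_B)\le F_p(t+\tau)+C\tau .\tag{3}$$

**(c) Compare the two bounds.** By a union bound,
$$F_p(t+\tau)-F_p(t-\tau)\le\sum_{k<K}\mathbb P\big(\eta(k)\in[t-\tau,t+\tau]\big).$$
If $p\ge1/2$, each $\eta(k)$ has variance at least $1/K$, so its density is at most $\sqrt K$. If $p<1/2$, the interval lies in $[1/4,\infty)$. There the density is at most $4$, because a centered normal density at $u>0$ is at most $1/u$. (For $p=0$ we have $\eta=0$, which misses the interval.) In every case the sum is at most $C\tau$. Together with (3), this gives $|\mathcal A_{\rm ood}(f_B)-F_p(t)|\le C\delta^{1/4}$. ∎

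### C.2 Proof of Proposition 2

The models $\bar f$, $\tilde f$, $2f_{\rm ose}$ and $4f_{\rm wse}$ equal $f_B$ for
$$B=\bar\Phi\bar\Phi^\top,\qquad \tilde\Phi\tilde\Phi^\top,\qquad \bar\Phi\bar\Phi^\top+\tilde\Phi\tilde\Phi^\top,\qquad (\bar\Phi+\tilde\Phi)(\bar\Phi+\tilde\Phi)^\top,$$
respectively. An individual model gives weight $1$ to each feature it selects, so $m/s=t_f$. An ensemble gives weight $1$ to a feature selected once and weight $\kappa$ to a shared feature, where $\kappa=2$ for the OSE and $\kappa=4$ for the WSE. Thus
$$m=\bar n_v+\tilde n_v+(\kappa-2)n_{vo}+(1-p)\big(\bar n_s+\tilde n_s+(\kappa-2)n_{so}\big),$$
$$s^2=\bar n_s+\tilde n_s+(\kappa^2-2)n_{so},$$
and again $m/s=t_f$.

Assumption 1 gives $F_{\mathcal N}(1/(\sigma N))\ge2^{-1/2}>F_{\mathcal N}(1/2)$, so $\sigma N<2$. In all four cases,
$$\sigma\|B\|_F\le\sigma\big(\|\bar\Phi\|+\|\tilde\Phi\|\big)^2\le4\sigma N<8,\qquad a_j\le4,\qquad s\ge\sqrt n .$$
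Hence $\delta\le8/\sqrt n$, and Proposition 1 gives the claim. ∎

### C.3 Auxiliary Lemma

**Lemma 1 (The trained classifier).** *Suppose Assumption 2 holds, and let $\Phi$ and $w$ be as in Definition 2. The matrices $v\in\mathbb R^{d\times K}$ that minimize the population ID cross-entropy of the logits $v^\top x\Phi$ are exactly*
$$v=\frac{w}{\sigma^2\|\Phi\|^2}+b\mathbf 1^\top,\qquad b\in\mathbb R^d.$$
*The term $b\mathbf 1^\top$ affects no prediction of an individual model or of either ensemble.*

*Proof.* Given $y=e_k$, the vector $x\Phi$ has law $\mathcal N\big(w(k),\sigma^2\|\Phi\|^2I_d\big)$, and all the $w(k)$ have the same norm. By Bayes' rule, the posterior of $y$ given $x\Phi$ is the softmax of $w^\top x\Phi/(\sigma^2\|\Phi\|^2)$.

The cross-entropy of any prediction exceeds that of the posterior by their expected Kullback–Leibler divergence. So $v$ is a minimizer exactly when its softmax equals the posterior almost surely. Since $x\Phi$ has a positive density, this means that all columns of $v-w/(\sigma^2\|\Phi\|^2)$ are equal. In each model, such a common column adds the same number to every logit. ∎
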